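\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\QQ{{\mathbb Q}}
\def\ZZ{{\mathbb Z}}
\numberwithin{equation}{section}

\begin{document}

\title{Phase Retrieval from Subsampled Two-Window Short-Time Fourier Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Cheng, Han, Sun and Shi attached two graphs to a signal in $\CC^N$ and a family of windows. Connectivity of the larger graph is necessary for phase retrieval from the short-time Fourier transform with separation parameter $L$. Connectivity of the smaller graph is sufficient, given at least $L$ suitable windows of length at most $N/2$. In this paper, we prove that for every $L<N$ the necessary condition is itself sufficient with only two windows, which may be generic or explicit and may have any common length $l\ge L$. Any $3L-1$ frequencies per window and shift are enough. For large $N$, so are most choices of $2L$ frequencies, which give $4N$ measurements in total. We show that one window is not enough when $L\ge2$, that $2L$ cannot be lowered, and that $3L-1$ cannot be replaced by $3L-3$. We also give an error estimate for noisy measurements.
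\end{abstract}

\section{Introduction}

In ptychography, diffractive imaging and audio processing, one records the intensities of localized Fourier transforms of a signal and loses their phases. Phase retrieval asks whether such data determine the signal, see the survey \cite{gkr}. We study this question for signals ${\bf x}=(x(0),\ldots,x(N-1))^\top\in\CC^N$ with arbitrary support
$$V({\bf x})=\{n:\ x(n)\ne0\}.$$
All signals and windows are extended with period $N$.

Let the separation parameter $L$ be a divisor of $N$, and put $\omega=e^{2\pi i/N}$. The short-time Fourier transform (STFT) of ${\bf x}$ with window ${\bf w}$ is
\begin{equation}\label{stft.def}
X_{\bf w}(Lm,k)=\frac1N\sum_{n=0}^{N-1}x(n)w(Lm-n)\omega^{-kn}.
\end{equation}
For a window family ${\bf W}=\{{\bf w}_r\}_{r=1}^R$ and frequency sets $\Omega_r\subset\{0,\ldots,N-1\}$, the measurements are
\begin{equation}\label{data}
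|X_{{\bf w}_r}(Lm,k)|,\qquad 1\le r\le R,\quad 0\le m\le N/L-1,\quad k\in\Omega_r.
\end{equation}
We call ${\bf x}$ \emph{recoverable} if every signal in $\CC^N$ with the same measurements is a unimodular multiple of ${\bf x}$.

Li, Cheng, Han, Sun and Shi \cite{li} treated the case in which all $N$ frequencies are measured. Their graph ${\mathcal G}({\bf x},{\bf W},L)$ has vertex set $V({\bf x})$, and distinct vertices $n,n'$ are adjacent when
$$w_r(Lm-n)w_r(Lm-n')\ne0\quad\text{for some } r \text{ and } m.$$
A recoverable signal has a connected graph \cite[Theorem II.1]{li}. Their main theorem \cite[Theorem III.1]{li} is a partial converse with three hypotheses. The windows have supporting length at most $N/2$. Certain $R\times L$ matrices have rank $L$, which forces $R\ge L$. Finally, a subgraph $\tilde{\mathcal G}({\bf x},{\bf W},L)$, which keeps only the edge between the two endpoints of each shifted window, is connected. This extends the result of \cite{eldar} for $L=R=1$.

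For $L=1$ and all frequencies, connectivity of the support is now known to characterize recoverability for generic short windows \cite{bartusel}, cf. \cite{aw}. For $L>1$, the single-window results in \cite{jeh,bce} apply to almost all signals. On the real line, four windows built from Hermite functions allow recovery from lattice samples \cite{glr}. Closest to our setting is the theorem of Chen, Lu, Sun and Zhao \cite{clsz} that two compactly supported windows determine all nonseparable functions on the line. There, adjacent shifts overlap by at least one half, and the frequency sampling rate is proportional to the window length.

In Section \ref{necessary.section}, we find limits on any converse to \cite[Theorem II.1]{li}. When $L\ge2$, it needs at least two windows. If it is to hold for all window lengths and large $N$, it needs at least $4L$ measurements per shift. With two windows, some sets of $3L-3$ frequencies fail.

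In Section \ref{sufficient.section}, we prove the full converse with two windows. Theorem \ref{main.thm} states that, for a generic pair of windows and for an explicit pair, a signal is recoverable if and only if ${\mathcal G}({\bf x},{\bf W},L)$ is connected. Thus the subgraph $\tilde{\mathcal G}$ and the bound $N/2$ are no longer needed, and $R\ge L$ becomes $R=2$. Moreover, the number of frequencies does not grow with the window length. Any $3L-1$ frequencies per window will do, and for large $N$ so will most sets of $2L$ frequencies. The total numbers of measurements are then less than $6N$ and exactly $4N$, respectively. For comparison, \cite{li} starts from at least $N^2$ magnitudes, and the multiple-window constructions for all signals in \cite{bcm,salanevich} use $O(N\log N)$. The count $4N-4$ is known for generic unstructured frames \cite{cehv}, for certain polynomial evaluations \cite{bh}, and for nonvanishing signals with four windows of length two \cite{pohl}.

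Several ingredients of the proof are known. The passage to matrices of rank two and the use of elimination theory come from \cite{bcmn,cehv}. The inspection of the outermost diagonal of a matrix of low rank is as in \cite{cmw,kech}. When the number of frequencies is at least twice the window length, each shift can be treated separately, and our argument reduces to the known fact that a polynomial is determined up to phase by its modulus on two concentric circles, cf. \cite{bh,cp}. With fewer frequencies, the measurements at one shift do not in general determine the samples under that shift. The two new steps deal with this situation. A Gaussian factor in the windows reduces the coupled problem to one matrix supported on $2L$ adjacent antidiagonals, and a Newton polygon argument rules out such a matrix.

In Section \ref{error.section}, we bound the reconstruction error for noisy measurements when ${\mathcal G}({\bf x},{\bf W},L)$ is connected.

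Notation: A window \emph{has length} $l$, where $1\le l\le N$, if $w(j)\ne0$ exactly for $j\in\{0,\ldots,l-1\}+N\ZZ$. Any other common supporting interval is reduced to this one by a cyclic shift of the signal. The $m$-th \emph{segment} is $S_m=\{Lm-j:\ 0\le j\le l-1\}\subset\ZZ/N\ZZ$. For windows of length $l$, two vertices of ${\mathcal G}({\bf x},{\bf W},L)$ are adjacent exactly when they lie in a common segment. A property holds for \emph{generic} windows of length $l$ if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of $w_r(j)$, $0\le j\le l-1$. We write ${\bf A}^H$ for the conjugate transpose, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\overline\QQ$ for the field of algebraic numbers.

\section{Necessary Conditions on Windows and Frequencies}
\label{necessary.section}

We first show that connectivity does not suffice with one window. The example is a finite version of the reflected-window construction of Grohs and Liehr \cite{gl}.

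\begin{theorem}\label{onewindow.thm}
Let $L\ge2$, and let ${\bf w}$ be any window of length $l\ge2$. Then there is a nonzero signal ${\bf x}$ with connected graph ${\mathcal G}({\bf x},\{{\bf w}\},L)$ that is not recoverable, even when all frequencies are measured.
\end{theorem}

\begin{proof}
Let $x(n)=\overline{w(n+1)}$ for $n\in L\ZZ$, let $y(n)=\overline{w(n+1)}$ for $n\in L\ZZ-1$, and let all other components be zero. The two signals are nonzero and have disjoint supports. The substitution $n=Lm-1-n'$ in \eqref{stft.def} gives
$$X_{\bf w}(Lm,k)=\omega^{-k(Lm-1)}\,\overline{Y_{\bf w}(Lm,k)},$$
where $Y_{\bf w}$ is the STFT of ${\bf y}$. Hence ${\bf x}$ is not recoverable. Its support consists of the multiples of $L$ in $[0,l-2]$. If $tL$ and $(t+1)L$ are two of them, then $L\le l-2$ and both lie in $S_{t+1}$. So the graph is connected.
\end{proof}

Next we consider the frequencies. We use the bound of Heinosaari, Mazzarella and Wolf \cite{hmw}, see also \cite{wangxu}: if the moduli of $J$ linear functionals determine every vector in $\CC^N$ up to a global phase, then $J\ge4N-3-2b$, where $b$ is the number of ones in the binary expansion of $N-1$. In particular,
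\begin{equation}\label{hmw.eq}
J\ge4N-3-2\log_2N.
\end{equation}

\begin{theorem}\label{frequency.thm}
In each of the following cases, for every family ${\bf W}$ of windows of length $l$, some nonzero signal with connected graph ${\mathcal G}({\bf x},{\bf W},L)$ is not recoverable.
\begin{itemize}
\item[(i)] $l=N$, $N/L>3+2\log_2N$, and $\sum_{r=1}^R\#\Omega_r\le4L-1$.
\item[(ii)] $R=2$, $L\ge2$, $l=2L-1$, $N$ is a multiple of $3L(L-1)$, and $\Omega_1=\Omega_2$ consists of the $3L-3$ multiples of $N/(3L-3)$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), every nonzero signal has a complete graph. There are at most $4N-N/L$ measurements, so the assertion follows from \eqref{hmw.eq}.

In case (ii), put $p=L-1$ and consider signals supported on $\{0,-p,-2p\}\subset S_0$. For $1\le m\le N/L-1$, the segment $S_m$ is an interval of $2p+1$ integers inside $[1-p,N-p-1]$. It misses $-p$ modulo $N$, and it cannot contain both $0$ and $N-2p$, because $N>4p$. Thus every segment other than $S_0$ contains at most one of the three points.

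Choose a nonzero solution $(h_{10},h_{21},h_{02})\in\CC^3$ of the two equations
\begin{equation}\label{three.eq}
h_{10}w_r(p)\overline{w_r(0)}+h_{21}w_r(2p)\overline{w_r(p)}+h_{02}w_r(0)\overline{w_r(2p)}=0,\qquad r=1,2.
\end{equation}
After multiplying it by a unimodular constant, we have ${\rm Re}(h_{10}h_{21}h_{02})=0$. Complete it to a Hermitian matrix ${\bf H}=(h_{st})_{0\le s,t\le2}$ with zero diagonal. This nonzero matrix has trace and determinant zero. Hence
$$h_{st}=x(-sp)\overline{x(-tp)}-y(-sp)\overline{y(-tp)}$$
for two nonzero orthogonal signals ${\bf x},{\bf y}$ supported on the three points.

Since $|x(n)|=|y(n)|$ for all $n$, their measurements agree for $m\ne0$. For $m=0$ and $k\in\Omega_r$, we have $\omega^{3kp}=1$. The difference of the squared measurements is therefore $2N^{-2}{\rm Re}(\omega^{kp}c_r)$, where $c_r$ is the left side of \eqref{three.eq}, and so it vanishes. Thus ${\bf x}$ is not recoverable, although its graph is complete.
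\end{proof}

\section{A Necessary and Sufficient Condition for Phase Retrieval}
\label{sufficient.section}

Our explicit pair of windows of length $l$ is
\begin{equation}\label{explicit.def}
w_1(j)=\exp\Big(-\frac{j^2}{l^2}+(\sqrt2+i)\frac jl\Big),\qquad
w_2(j)=\exp\Big(-\frac{j^2}{l^2}+(\sqrt3+i\sqrt2)\frac jl\Big),\qquad 0\le j\le l-1.
\end{equation}

\begin{theorem}\label{main.thm}
Let $L$ divide $N$, let $1\le l\le N$, and let $\Omega_1,\Omega_2\subset\{0,\ldots,N-1\}$ have $K$ elements each. Assume one of the following:
\begin{itemize}
\item[(a)] $K=N$ and $L<N$;
\item[(b)] $K\ge\min(3L-1,\,2l-1)$;
\item[(c)] $K\ge2L$, and $(\Omega_1,\Omega_2)$ lies outside an exceptional collection ${\mathcal E}(N,L,K)$. This collection does not depend on $l$, and its proportion among all pairs of $K$-element sets is at most
\begin{equation}\label{fraction.eq}
40^{4L}\,(6L/N)^{2K-4L+1}.
\end{equation}
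\end{itemize}
Let ${\bf W}=\{{\bf w}_1,{\bf w}_2\}$ be a generic pair of windows of length $l$, or the pair \eqref{explicit.def}. Then, for every ${\bf x}\in\CC^N$, the measurements \eqref{data} determine $x(n)\overline{x(n')}$ for all $n,n'$ in a common segment. If $l\ge L$, a nonzero signal ${\bf x}$ is recoverable if and only if ${\mathcal G}({\bf x},{\bf W},L)$ is connected.
\end{theorem}

The condition $l\ge L$ says only that every sample lies in some segment. If $l\le N/2$ and all frequencies are measured, as in \cite{li}, then (b) holds for every $L$. By Theorem \ref{onewindow.thm}, two is the least possible number of windows when $L\ge2$. By Theorem \ref{frequency.thm}, the number $2L$ in (c) cannot be lowered for any $L$ in a statement covering all lengths, and $3L-1$ in (b) cannot be replaced by $3L-3$.

If $l>L$, any two consecutive indices share a segment. If $l\ge N/2+L$, any two indices do: label them so that $0\le n-n'\le N/2$, and take $Lm\in[n,n+L-1]$. Hence Theorem \ref{main.thm} has the following consequence.

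\begin{corollary}\label{all.cor}
Let ${\bf W},\Omega_1,\Omega_2$ be as in Theorem \ref{main.thm}. If $l\ge L+1$, every signal without zero components is recoverable. If $l\ge N/2+L$, every signal in $\CC^N$ is recoverable.
\end{corollary}

The number of measurements is $2KN/L$. Checking when \eqref{fraction.eq} is less than one, we obtain the following counts.

\begin{corollary}\label{count.cor}
Let $L\le l\le N$, and let ${\bf W}$ be a generic pair of length $l$ or the pair \eqref{explicit.def}. All signals with connected graph are recoverable from one fixed set of
\begin{itemize}
\item[(i)] fewer than $6N$ measurements, if $L<N$;
\item[(ii)] $2\lceil(2+\varepsilon)L\rceil N/L$ measurements, if $0<\varepsilon\le1$ and $N/L\ge6\cdot40^{2/\varepsilon}$;
\item[(iii)] $4N$ measurements, if $L=1<N$, or $N=2L$, or $N>6L\cdot40^{4L}$.
\end{itemize}
\end{corollary}

The proof of Theorem \ref{main.thm} rests on two lemmas about a single matrix. Fix
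$$\rho_1=e^{\sqrt2+i},\qquad \rho_2=e^{\sqrt3+i\sqrt2},\qquad \tau_r=|\rho_r|^2.$$
The Lindemann--Weierstrass theorem states that the exponentials of algebraic numbers that are linearly independent over $\QQ$ are algebraically independent over $\overline\QQ$. It applies to $1$, $\sqrt2\pm i$, $\sqrt3\pm i\sqrt2$, and to any nonzero rational multiples of these five numbers. In particular, $\rho_1,\rho_2,\tau_1,\tau_2$ are algebraically independent over $\overline\QQ$.

A \emph{strip} is a set $\{(j,j')\in\ZZ^2:\ c\le j+j'\le c+2L-1\}$ with $c\in\ZZ$. A \emph{strip matrix} is a nonzero, finitely supported matrix ${\bf B}=(B(j,j'))_{j,j'\in\ZZ}$ of rank at most two whose support lies in a strip. Its $d$-th diagonal consists of the entries with $j-j'=d$. Let $\alpha$ and $\beta$ be the least and the greatest index of a nonzero diagonal. We call these two diagonals \emph{extreme}, and we call $s({\bf B})=\beta-\alpha$ the \emph{spread}. Put
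\begin{equation}\label{f.def}
f_r^{\bf B}(z)=\sum_{j,j'}B(j,j')\,\tau_r^{j'}z^{j-j'},\qquad r=1,2,
\end{equation}
and consider the equations
\begin{equation}\label{local.eq}
f_r^{\bf B}(\rho_r\omega^k)=0,\qquad k\in\Omega_r,\quad r=1,2.
\end{equation}

\begin{lemma}\label{spread.lem}
Let $\#\Omega_1=\#\Omega_2=K$, and let ${\bf B}$ be a complex strip matrix satisfying \eqref{local.eq}. Then $s({\bf B})\ge K$. If $K\ge2L$, then
$$2K-2L<s({\bf B})\le4L-2.$$
\end{lemma}

\begin{lemma}\label{count.lem}
Let $2L\le K\le N$, and let ${\mathcal E}(N,L,K)$ be the collection of pairs of $K$-element sets for which some complex strip matrix satisfies \eqref{local.eq}. Its proportion among all pairs is at most \eqref{fraction.eq}.
\end{lemma}

We first derive the theorem from these lemmas, and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem \ref{main.thm}]
For a complex function $Q$ on $\bigcup_mS_m\times S_m$, define $l\times l$ matrices ${\bf Q}_m$ by
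$$Q_m(j,j')=Q(Lm-j,Lm-j'),\qquad 0\le j,j'\le l-1,$$
where $m$ is read modulo $N/L$. Let ${\mathcal Q}$ be the set of those $Q$ for which every ${\bf Q}_m$ has rank at most two. For two pairs ${\bf W},{\bf W}'$ of vectors in $\CC^l$, put
\begin{equation}\label{lambda.def}
\Lambda_{r,m,k}(Q;{\bf W},{\bf W}')=\sum_{j,j'=0}^{l-1}Q_m(j,j')\,w_r(j)w'_r(j')\,\omega^{k(j-j')}.
\end{equation}
If $Q$ is the restriction of ${\bf x}{\bf x}^H-{\bf y}{\bf y}^H$, then $Q\in{\mathcal Q}$, and \eqref{stft.def} gives
\begin{equation}\label{lift.eq}
\Lambda_{r,m,k}(Q;{\bf W},\overline{\bf W})=N^2\big(|X_{{\bf w}_r}(Lm,k)|^2-|Y_{{\bf w}_r}(Lm,k)|^2\big).
\end{equation}

\emph{Step 1: one matrix.} Let
$$\Sigma=\{(j,j'):\ 0\le j,j'\le l-1,\ \ l-L\le j+j'\le l+L-1\},$$
except that for $N=2L$ we remove from $\Sigma$ the pairs with $|j-j'|>L$. We claim that no nonzero matrix ${\bf B}$ of rank at most two supported in $\Sigma$ satisfies \eqref{local.eq}.

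In case (c), this is the definition of ${\mathcal E}(N,L,K)$. In case (b), either $s({\bf B})\le2l-2<K$, or else $K\ge3L-1\ge2L$ and $2K-2L\ge4L-2$. Lemma \ref{spread.lem} excludes both possibilities. Case (a) with $N\ge3L$ is contained in (b). In case (a) with $N=2L$, we have $s({\bf B})\le2L=2K-2L$, which Lemma \ref{spread.lem} also excludes.

For $\eta\ge0$, let ${\mathcal K}_\eta$ be the compact set of $l\times l$ matrices of rank at most two with $\|{\bf B}\|_\infty=1$ and $|B(j,j')|\le\eta$ outside $\Sigma$. These sets decrease to ${\mathcal K}_0$ as $\eta\to0$. By the claim and compactness, there are $0<\eta<1$ and $\gamma>0$ such that
\begin{equation}\label{compact.eq}
\max_{r=1,2}\ \max_{k\in\Omega_r}|f_r^{\bf B}(\rho_r\omega^k)|\ge\gamma\qquad\text{for all }{\bf B}\in{\mathcal K}_\eta.
\end{equation}

\emph{Step 2: one good pair of windows.} Put $q=\eta^{1/(2L)}<1$ and $\varphi(j)=2j^2-(2l-1)j$. Let ${\bf W}^\circ$ be the pair
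\begin{equation}\label{gauss.def}
w_r^\circ(j)=q^{\varphi(j)}\rho_r^j,\qquad 0\le j\le l-1.
\end{equation}
We prove that
\begin{equation}\label{lower.eq}
\gamma\|Q\|_\infty\le\max_{r,m}\ \max_{k\in\Omega_r}\big|\Lambda_{r,m,k}(Q;{\bf W}^\circ,\overline{{\bf W}^\circ})\big|\qquad\text{for all }Q\in{\mathcal Q}.
\end{equation}
Let $Q\ne0$, and set
$$B_m(j,j')=q^{\varphi(j)+\varphi(j')}Q_m(j,j'),\qquad \mu=\max_m\|{\bf B}_m\|_\infty.$$
Each ${\bf B}_m$ has rank at most two. Since $\varphi\le0$ on $[0,l-1]$, we have $\mu\ge\|Q\|_\infty>0$. We show that each entry outside $\Sigma$ occurs with a larger weight in a neighboring matrix.

If $j+j'\le l-L-1$, then $j+L$ and $j'+L$ lie in $[0,l-1]$, and $Q_m(j,j')=Q_{m+1}(j+L,j'+L)$. Moreover,
$$\varphi(j)+\varphi(j')-\varphi(j+L)-\varphi(j'+L)=2L\big(2l-2L-1-2(j+j')\big)\ge2L.$$
If $j+j'\ge l+L$, then $j-L$ and $j'-L$ lie in $[0,l-1]$, and $Q_m(j,j')=Q_{m-1}(j-L,j'-L)$. Moreover,
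$$\varphi(j)+\varphi(j')-\varphi(j-L)-\varphi(j'-L)=2L\big(2(j+j')-2l-2L+1\big)\ge2L.$$
If $N=2L$ and $j-j'>L$, then $j-L$ and $j'+L$ lie between $j'$ and $j$, and $Q_m(j,j')=Q_{m+1}(j-L,j'+L)$ by periodicity. Moreover,
$$\varphi(j)+\varphi(j')-\varphi(j-L)-\varphi(j'+L)=4L(j-j'-L)\ge2L.$$
The case $N=2L$, $j'-j>L$ is symmetric. Consequently
$$|B_m(j,j')|\le q^{2L}\mu=\eta\mu\qquad\text{for all } m \text{ and all } (j,j')\notin\Sigma.$$
Choose $m$ with $\|{\bf B}_m\|_\infty=\mu$. Then ${\bf B}_m/\mu\in{\mathcal K}_\eta$. Since $\tau_r^{j'}\rho_r^{j-j'}=\rho_r^j\overline{\rho_r}^{\,j'}$, we also have
$$\Lambda_{r,m,k}(Q;{\bf W}^\circ,\overline{{\bf W}^\circ})=f_r^{{\bf B}_m}(\rho_r\omega^k).$$
Now \eqref{lower.eq} follows from \eqref{compact.eq}.

\emph{Step 3: generic and explicit windows.} Let ${\mathcal Z}\subset\CC^{4l}$ consist of those $({\bf W},{\bf W}')$ for which some nonzero $Q\in{\mathcal Q}$ annihilates all the forms \eqref{lambda.def} with $k\in\Omega_r$. These forms, and the $3\times3$ minors defining ${\mathcal Q}$, are homogeneous in $Q$ and have algebraic coefficients. By the main theorem of elimination theory, ${\mathcal Z}$ is the common zero set of polynomials with coefficients in $\overline\QQ$. By \eqref{lower.eq}, one of these polynomials, say $\Phi$, does not vanish at $({\bf W}^\circ,\overline{{\bf W}^\circ})$. Thus $\Phi({\bf W},\overline{\bf W})$ is a nonzero polynomial in the real and imaginary parts of ${\bf W}$. It follows that $({\bf W},\overline{\bf W})\notin{\mathcal Z}$ for generic ${\bf W}$.

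Next substitute $w_r(j)=u^{j^2}s_r^j$ and $w'_r(j)=u^{j^2}t_r^j$ in $\Phi$. The result is a polynomial in $(u,s_1,t_1,s_2,t_2)$ over $\overline\QQ$. It is nonzero, because $({\bf W}^\circ,\overline{{\bf W}^\circ})$ has this form. The pair \eqref{explicit.def} and its conjugate also have this form, and their five parameters are algebraically independent by the Lindemann--Weierstrass theorem. So $({\bf W},\overline{\bf W})\notin{\mathcal Z}$ for that pair as well.

\emph{Step 4: conclusion.} Let $({\bf W},\overline{\bf W})\notin{\mathcal Z}$, and let ${\bf x}$ and ${\bf y}$ have the same measurements. By \eqref{lift.eq},
$$x(n)\overline{x(n')}=y(n)\overline{y(n')}$$
whenever $n,n'$ share a segment. This is the first assertion. If $l\ge L$, the segments cover all indices, so $|y(n)|=|x(n)|$ for every $n$. The unimodular number $y(n)/x(n)$, $n\in V({\bf x})$, then takes the same value at both ends of each edge. It is constant when the graph is connected. Conversely, a signal with a disconnected graph is not recoverable even from all frequencies \cite[Theorem II.1]{li}, since changing its sign on one component changes no measurement.
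\end{proof}

\begin{remark}{\rm
The first assertion of Theorem \ref{main.thm} can be applied to several pairs of windows, each with its own supporting interval. Hence connectivity also characterizes recoverability for a union of such pairs, provided that every sample lies under some shifted window.}
\end{remark}

It remains to prove Lemmas \ref{spread.lem} and \ref{count.lem}. We need the following facts on strip matrices over an arbitrary field.

\begin{lemma}\label{strip.lem}
Let ${\bf B}$ be a strip matrix over a field containing $\QQ(\tau_1,\tau_2)$.
\begin{itemize}
\item[(i)] The Laurent polynomials $f_1^{\bf B}$ and $f_2^{\bf B}$ are not both zero.
\item[(ii)] ${\bf B}={\bf B}_1+{\bf B}_2$, where ${\bf B}_1$ and ${\bf B}_2$ have rank at most one and are supported in the same strip as ${\bf B}$.
\item[(iii)] Suppose that $s({\bf B})\ge2L$. Then ${\bf B}_1$ and ${\bf B}_2$ are nonzero, and they can be ordered so that their extreme diagonals $\alpha_\nu\le\beta_\nu$, $\nu=1,2$, satisfy
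\begin{equation}\label{ranges.eq}
\alpha=\alpha_1<\alpha_2,\qquad \beta_1<\beta_2=\beta,\qquad \beta_\nu-\alpha_\nu\le2L-1.
\end{equation}
Each extreme diagonal of ${\bf B}$ then has exactly one nonzero entry.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Three nonzero entries on the diagonal $\beta$ would form the diagonal of a triangular $3\times3$ submatrix. So there are one or two. If there is one, the coefficient of $z^\beta$ is nonzero in both polynomials. If there are two, that coefficient is $c_1\tau_r^{j_1}+c_2\tau_r^{j_2}$ with $c_1c_2\ne0$ and $j_1\ne j_2$. It cannot vanish for both $r$, as $\tau_1/\tau_2$ is not a root of unity.

(ii) Let the strip be $c\le j+j'\le c+2L-1$. Let $a$ be the least index of a nonzero row and $b$ the greatest index of a nonzero column. Write $u(j)=B(j,b)$ and $v(j')=B(a,j')$. If $u(j)v(j')\ne0$, then
\begin{equation}\label{chain.eq}
c\le a+j'\le j+j'\le j+b\le c+2L-1.
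\end{equation}

If $B(a,b)\ne0$, take ${\bf B}_1={\bf u}{\bf v}^\top/B(a,b)$. It is supported in the strip by \eqref{chain.eq}. The Schur complement ${\bf B}_2={\bf B}-{\bf B}_1$ has rank at most one and is also supported in the strip.

If $B(a,b)=0$, choose a row with a nonzero entry in column $b$, and scale it to a vector $\tilde{\bf v}$ with $\tilde v(b)=1$. Since ${\bf v}\ne0$ and $v(b)=0$, the vectors ${\bf v},\tilde{\bf v}$ form a basis of the row space. Reading off column $b$, we get ${\bf B}=\tilde{\bf u}{\bf v}^\top+{\bf u}\tilde{\bf v}^\top$ for some $\tilde{\bf u}$. Call the two terms ${\bf B}_1$ and ${\bf B}_2$, and suppose that $B_1(j,j')\ne0$. If $u(j)=0$, then $B(j,j')=B_1(j,j')\ne0$. If $u(j)\ne0$, then \eqref{chain.eq} applies. In both cases $(j,j')$ lies in the strip. Hence ${\bf B}_1$ and ${\bf B}_2={\bf B}-{\bf B}_1$ are supported in it.

(iii) The support of a matrix of rank one is a product set. On a product set, $j-j'$ and $j+j'$ have ranges of equal diameter, and each extreme value of $j-j'$ is attained once. So a nonzero ${\bf B}_\nu$ has spread at most $2L-1$ and one nonzero entry on each extreme diagonal. Since $s({\bf B})\ge2L$, both terms are nonzero and neither interval $[\alpha_\nu,\beta_\nu]$ contains the other. This gives \eqref{ranges.eq} and the last assertion.
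\end{proof}

\begin{proof}[Proof of Lemma \ref{spread.lem}]
Write $f_r=f_r^{\bf B}$ and $s=s({\bf B})$. The exponents of $f_r$ lie in $[\alpha,\beta]$, and $f_r$ vanishes at $K$ distinct nonzero points. By Lemma \ref{strip.lem}(i), it follows that $s\ge K$. From now on let $K\ge2L$. Then Lemma \ref{strip.lem}(iii) applies, and in particular both $f_1$ and $f_2$ are nonzero.

The number $\rho_2$ is transcendental over $F=\overline\QQ(\rho_1,\tau_1,\tau_2)$. The degree in $\rho_2$ defines a non-Archimedean absolute value on $F(\rho_2)$, and such an absolute value extends to every extension field. We thus obtain a non-Archimedean absolute value $|\cdot|_*$ on $\CC$ that is trivial on $F$ and has $\log|\rho_2|_*=1$.

For a nonzero Laurent polynomial $g(z)=\sum_dg_dz^d$, put
$$T_g(t)=\max_d\big(\log|g_d|_*+dt\big),\qquad t\in\RR.$$
This function is convex and piecewise linear, and its slopes are exponents of $g$. Gauss's lemma says that $T_{gh}=T_g+T_h$. Factoring $g$ into linear factors, we see that the jump of $T_g'$ at $t$ is the number of nonzero roots $z$ with $\log|z|_*=t$, counted with multiplicity. Writing $T_r=T_{f_r}$, we deduce from \eqref{local.eq} that
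\begin{equation}\label{jumps.eq}
T_1'(0+)-T_1'(0-)\ge K,\qquad T_2'(1+)-T_2'(1-)\ge K.
\end{equation}

\emph{The upper bound.} Suppose that $s\ge4L-1$. Then the intervals $[\alpha_\nu,\beta_\nu]$ in \eqref{ranges.eq} are disjoint, so $f_r^{{\bf B}_1}$ and $f_r^{{\bf B}_2}$ have no exponent in common. Since ${\bf B}_\nu$ has rank one, $f_r^{{\bf B}_\nu}(z)=U_\nu(z)V_\nu(\tau_r/z)$ with Laurent polynomials $U_\nu,V_\nu$ that do not depend on $r$. Gauss's lemma and $|\tau_r|_*=1$ give
$$T_1(t)=T_2(t)=\max_{\nu=1,2}\big(T_{U_\nu}(t)+T_{V_\nu}(-t)\big).$$
By \eqref{jumps.eq}, the three slopes $T_1'(0-)$, $T_1'(0+)$ and $T_1'(1+)$ differ pairwise by at least $2L$. Two of them lie in the same interval $[\alpha_\nu,\beta_\nu]$, which contradicts \eqref{ranges.eq}.

\emph{The lower bound.} Define
$$T(t)=\max_{j,j'}\big(\log|B(j,j')|_*+(j-j')t\big).$$
The ultrametric inequality gives $T_r\le T$. We prove two further properties:
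\begin{itemize}
\item[(P1)] $T=\max(T_1,T_2)$;
\item[(P2)] if $T'(t_0+)-T'(t_0-)\ge2L$, then $T_1=T_2$ in a neighborhood of $t_0$.
\end{itemize}

The group $\Gamma=\{\log|z|_*:\ z\in\CC\setminus\{0\}\}$ is divisible and contains $1$. So it is dense in $\RR$ and contains every point at which $T'$ jumps. For $t_0\in\Gamma$, choose $z_0,\lambda\in\CC$ with $\log|z_0|_*=t_0$ and $\log|\lambda|_*=T(t_0)$. The matrix $(\lambda^{-1}z_0^{j-j'}B(j,j'))$ has rank at most two, and the largest value of $|\cdot|_*$ on its entries is one. Its reduction $\hat{\bf B}$ is therefore a strip matrix over the residue field, which contains a copy of $F$. The extreme diagonals of $\hat{\bf B}$ are $d_\pm=T'(t_0\pm)$, and $f_r^{\hat{\bf B}}$ is the reduction of $\lambda^{-1}f_r(z_0z)$.

By Lemma \ref{strip.lem}(i), one of these two reductions is nonzero, that is, $T_r(t_0)=T(t_0)$ for some $r$. This proves (P1) on $\Gamma$, and then on $\RR$ by continuity. If $d_+-d_-\ge2L$, Lemma \ref{strip.lem}(iii) shows that $z^{d_-}$ and $z^{d_+}$ have nonzero coefficients in both reductions. Hence, for $r=1,2$,
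$$T_r(t)\ge T(t_0)+\max\big(d_-(t-t_0),\,d_+(t-t_0)\big).$$
The right side equals $T(t)$ near $t_0$, which proves (P2).

Now suppose that $s\le2K-2L$. By \eqref{jumps.eq} and convexity, the one-sided derivatives on $(0,1)$ satisfy
\begin{equation}\label{slopes.eq}
T_1'\ge\alpha+K,\qquad T_2'\le\beta-K,\qquad\text{where }(\alpha+K)-(\beta-K)=2K-s\ge2L.
\end{equation}
We find a point $t_0\in[0,1]$ at which $T'$ jumps by at least $2L$. Observe that wherever $T_r(t_0)=T(t_0)$, the inequality $T_r\le T$ implies
$$T'(t_0-)\le T_r'(t_0-)\le T_r'(t_0+)\le T'(t_0+).$$
If $T_1(0)\ge T_2(0)$, then $t_0=0$ works, by (P1) and \eqref{jumps.eq}. If $T_2(1)\ge T_1(1)$, then $t_0=1$ works in the same way. Otherwise $T_1(t_0)=T_2(t_0)$ at some $t_0\in(0,1)$, and this point works by (P1) and \eqref{slopes.eq}. In every case, (P2) shows that $T_1=T_2$ on a subinterval of $(0,1)$. This contradicts \eqref{slopes.eq}.
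\end{proof}

For the last proof we use a theorem of R\'onyai, Babai and Ganapathy \cite{rbg}. If $P_1,\ldots,P_J$ are polynomials of degree at most $d$ in $n$ variables over a field, then the set $\{i:\ P_i(\xi)=0\}$ takes at most $\binom{Jd+n}{n}$ different values as the point $\xi$ varies.

\begin{proof}[Proof of Lemma \ref{count.lem}]
We may assume that $N\ge6L$, since otherwise \eqref{fraction.eq} exceeds one. Let a strip matrix ${\bf B}$ satisfy \eqref{local.eq}. By Lemma \ref{spread.lem}, $2L\le s({\bf B})\le4L-2$. Write ${\bf B}={\bf u}_1{\bf v}_1^\top+{\bf u}_2{\bf v}_2^\top$ as in Lemma \ref{strip.lem}(iii). A translation of the indices $(j,j')$ multiplies $f_r^{\bf B}$ by a nonzero monomial. So we may assume that the strip is $0\le j+j'\le2L-1$ and that $\alpha\in\{0,1\}$.

Let $a_\nu$ be the least index in the support of ${\bf u}_\nu$, and $b_\nu$ the greatest index in the support of ${\bf v}_\nu$. The corner $(a_\nu,b_\nu)$ lies in the strip, on the diagonal $\alpha_\nu$. Each diagonal meets the strip in $L$ points, and $\alpha<\alpha_2\le\alpha+4L-2$. Hence there are at most $2L\cdot4L^2=8L^3$ choices for the two corners.

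Fix the corners. The vectors ${\bf u}_\nu$ and ${\bf v}_\nu$ are supported in $[a_\nu,2L-1-b_\nu]$ and $[-a_\nu,b_\nu]$, respectively, and the sizes of these two intervals add up to $2L+1$. After rescaling the factors and ${\bf B}$ itself, we have $u_1(a_1)=u_2(a_2)=v_1(b_1)=1$. The remaining entries form a point $\xi\in\CC^{4L-1}$. The $2N$ numbers
$$f_r^{\bf B}(\rho_r\omega^k),\qquad r=1,2,\quad 0\le k\le N-1,$$
are polynomials of degree at most two in $\xi$. The number of their patterns of zeros is therefore at most
$$\binom{4N+4L-1}{4L-1}\le\Big(\frac{e(4N+4L-1)}{4L-1}\Big)^{4L-1}\le\Big(\frac{5N}{L}\Big)^{4L-1}.$$

For every $\xi$, the coefficient of $z^\alpha$ in $f_r^{\bf B}$ is $\tau_r^{b_1}\ne0$, and all exponents lie in $[\alpha,\alpha_2+2L-1]$. So $f_r^{\bf B}$ has fewer than $6L$ nonzero roots. Each pattern thus accounts for at most $\binom{6L}{K}^2$ pairs $(\Omega_1,\Omega_2)$, and $\binom{6L}{K}/\binom NK\le(6L/N)^K$. The proportion of exceptional pairs is at most
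$$8L^3\Big(\frac{5N}{L}\Big)^{4L-1}\Big(\frac{6L}{N}\Big)^{2K}=8L^3\,30^{4L-1}\Big(\frac{6L}{N}\Big)^{2K-4L+1}.$$
This is at most \eqref{fraction.eq}, because $L^3\le3^L$ and $3\cdot30^4\le40^4$.
\end{proof}

\begin{remark}{\rm
When all frequencies are measured, Theorem \ref{main.thm} omits only the case $L=N$, $l>(N+1)/2$. There four generic windows determine the products on the single segment. Indeed, the windows $\rho_r^j$ and $\rho_r^je^{\pi ij/N}$, $r=1,2$, sample each $f_r^{{\bf Q}_0}$ at $2N>2l-2$ points. Lemma \ref{strip.lem}(i) shows that no nonzero $Q\in{\mathcal Q}$ is annihilated, and the elimination argument of Step 3 applies. By \eqref{hmw.eq}, three windows do not suffice when $l=L=N\ge10$. So the hypothesis $L<N$ in (a) cannot be dropped.}
\end{remark}

\section{Reconstruction from Noisy Measurements and Error Estimates}
\label{error.section}

Suppose that the available data are
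\begin{equation}\label{noise.def}
D(r,m,k)=|X_{{\bf w}_r}(Lm,k)|^2+\epsilon(r,m,k),\qquad r=1,2,\quad 0\le m\le N/L-1,\quad k\in\Omega_r,
\end{equation}
with $|\epsilon(r,m,k)|\le|{\pmb\epsilon}|$. A \emph{consistent reconstruction} is any signal ${\bf x}_{\pmb\epsilon}$ whose squared measurements differ from \eqref{noise.def} by at most $|{\pmb\epsilon}|$. One exists, since ${\bf x}$ itself qualifies. The next theorem is the counterpart of \cite[Theorem IV.1]{li} for the graph ${\mathcal G}({\bf x},{\bf W},L)$. The propagation of phases along paths follows that paper.

\begin{theorem}\label{error.thm}
Let $l\ge L$, and let $\Omega_1,\Omega_2$ satisfy (a), (b) or (c) of Theorem \ref{main.thm}. Use the windows ${\bf W}^\circ$ in \eqref{gauss.def}, and put $\delta=2N^2|{\pmb\epsilon}|/\gamma$ with $\gamma$ as in \eqref{compact.eq}. Then every consistent reconstruction satisfies
\begin{equation}\label{error.eq1}
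\big||x_{\pmb\epsilon}(n)|^2-|x(n)|^2\big|\le\delta,\qquad 0\le n\le N-1.
\end{equation}
If ${\bf x}\ne0$, the graph ${\mathcal G}({\bf x},{\bf W}^\circ,L)$ is connected, and $\delta<\min_{n\in V({\bf x})}|x(n)|^2$, then there is $\theta\in\RR$ such that
\begin{equation}\label{error.eq2}
\Big|\frac{x_{\pmb\epsilon}(n)}{|x_{\pmb\epsilon}(n)|}-e^{i\theta}\frac{x(n)}{|x(n)|}\Big|\le\frac{2N\delta}{L\min_{n'\in V({\bf x})}|x(n')|^2},\qquad n\in V({\bf x}).
\end{equation}
\end{theorem}

\begin{proof}
The squared measurements of ${\bf x}$ and ${\bf x}_{\pmb\epsilon}$ differ by at most $2|{\pmb\epsilon}|$. By \eqref{lift.eq} and \eqref{lower.eq},
\begin{equation}\label{error.eq3}
\big|x_{\pmb\epsilon}(n)\overline{x_{\pmb\epsilon}(n')}-x(n)\overline{x(n')}\big|\le\delta
\end{equation}
whenever $n,n'$ share a segment. Taking $n=n'$ gives \eqref{error.eq1}.

Under the further assumptions, \eqref{error.eq1} shows that ${\bf x}_{\pmb\epsilon}$ has no zero on $V({\bf x})$. For $n\in V({\bf x})$, let $\zeta(n)$ be the quotient $x_{\pmb\epsilon}(n)/x(n)$ divided by its modulus. From \eqref{error.eq3} and the inequality $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$, we obtain
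$$|\zeta(n)-\zeta(n')|\le\frac{2\delta}{|x(n)x(n')|}$$
for adjacent vertices $n,n'$. A shortest path has at most one edge inside any given segment, so it has at most $N/L$ edges. Fix a vertex $n_0$ and take $e^{i\theta}=\zeta(n_0)$. Summing along a shortest path from $n_0$ to $n$ proves \eqref{error.eq2}.
\end{proof}

\begin{remark}{\rm
For $N>2L$, the constants $q$ and $\gamma$ depend only on $L$, $l$ and the two sets $\{\omega^k:\ k\in\Omega_r\}$. For example, if both sets consist of the $3L$-th roots of unity, then the same windows and the same $\gamma$ serve for every multiple $N\ge l$ of $3L$. The factor $N^2$ in $\delta$ comes from the normalization in \eqref{stft.def}. In contrast to \cite{li}, our constants are obtained by compactness, and we do not give a fast algorithm for finding a consistent reconstruction.}
\end{remark}

\section{Conclusions}

For two generic windows of any length $l\ge L$ and any separation parameter $L<N$, recoverability of a signal depends only on its support, and it is equivalent to the connectivity condition that \cite{li} showed to be necessary. Any $3L-1$ frequencies per window suffice, and for large $N$ most choices of $2L$ frequencies suffice. The number of windows (for $L\ge2$) and the number $2L$ are optimal. Whether every set of $3L-2$ frequencies suffices when $L\ge2$ is left open.

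\end{document}
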